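\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\sub}{\preccurlyeq}
\newcommand{\favg}{f_{\mathrm{avg}}}

\title{Optimal Adaptivity for Adaptive Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that maximizes a monotone adaptive submodular function selects $k$ out of $n$ items and may use the outcomes of earlier items to choose later ones. Esfandiari, Karbasi and Mirrokni showed that $O_\eps(\log n\log k)$ rounds of observations suffice to obtain a $1-1/\e-\eps$ fraction of the value of the best fully sequential policy, and that $\Omega(\log n)$ rounds are necessary. We close this gap and also determine the dependence on $\eps$. The greedy policy with batches of a fixed size achieves $1-1/\e-\eps$ in $O(\eps^{-1}\log(2n/k))$ rounds. Conversely, every policy needs $\Omega(\eps^{-1}\log(n/k))$ rounds, even with unlimited computation, once $n/k$ and $k/\log(n/k)$ exceed a fixed polynomial in $1/\eps$. For a constant number $r$ of rounds and large $k$, we show that the best approximation ratio is $\Theta((k/n)^{1/r})$. Finally, we show that adaptive stochastic minimum cost coverage behaves differently: there, the known product of two logarithms is optimal up to $\log\log$ factors.
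\end{abstract}

\section{Introduction}

In active learning, medical testing and viral marketing, each action produces an observation that helps in choosing the next action. Waiting for that observation is often the slowest part of the process. It is therefore natural to act in batches, and to ask how many batches are needed to compete with a policy that waits after every action. Esfandiari, Karbasi and Mirrokni \cite{ekm} posed this question for adaptive submodular objectives and showed that polylogarithmically many batches are enough. In this paper we find the optimal number. We first fix the model and then state the results.

\subsection{Notations}

Let $E$ be a set of $n$ items. A random \emph{realization} $\Phi:E\to\Omega$ assigns to each item an outcome in a finite set $\Omega$. The distribution of $\Phi$ is known, and outcomes may be correlated. We write $\Phi_S$ for the restriction of $\Phi$ to $S\subseteq E$. A \emph{partial realization} $\psi$ is a value that some $\Phi_S$ takes with positive probability, and $\dom(\psi)=S$. We write $\psi\sub\psi'$ if $\psi'$ extends $\psi$.

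A utility function $f$ maps partial realizations to nonnegative reals.\footnote{A utility $f(S,\phi)$ that depends on unobserved outcomes, as in \cite{gk}, is covered by setting $f(\psi)=\E[f(\dom(\psi),\Phi)\mid\psi\sub\Phi]$.} The expected marginal benefit of an item $e$ is
\[
\Delta(e|\psi)=\E\big[f(\Phi_{\dom(\psi)\cup\{e\}})-f(\psi)\,\big|\,\psi\sub\Phi\big],
\]
which is zero for $e\in\dom(\psi)$. We always assume that $f$ is \emph{adaptive monotone} and \emph{adaptive submodular} \cite{gk}. Together these two conditions say that
\begin{equation}\label{eq:as}
\Delta(e|\psi)\ge\Delta(e|\psi')\ge0\qquad\text{for all }\psi\sub\psi'\text{ and all }e\in E.
\end{equation}

A \emph{policy} $\pi$ selects items using the outcomes it has observed and, possibly, its own random bits. If $S$ is the random set it selects, its value is $\favg(\pi)=\E f(\Phi_S)$. The concatenation $\pi@\pi'$ runs $\pi$ and then runs $\pi'$ as though nothing had been observed. A policy uses \emph{$r$ rounds}, or \emph{$r$ batch queries}, if it always selects its items in at most $r$ batches, each chosen from the outcomes of earlier batches only. The last batch counts as a round.

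\subsection{Problem Formulation}

In \emph{adaptive stochastic submodular maximization} we are given $k\le n$ and maximize $\favg(\pi)$ over policies that select at most $k$ items. Approximation ratios are measured against the best such policy, with no limit on its rounds. The sequential greedy policy has ratio $1-1/\e$ and uses $k$ rounds \cite{gk}.

We analyze its batch version $\pi^b_{[\ell]}$, shown in Algorithm~\ref{alg}. This policy is due to Chen and Krause \cite{ck}. It selects $\ell$ items in batches of size $b$. The score in line~\ref{line:score} averages the marginal benefit over the outcomes that are still pending, and is called the \emph{semi-adaptive value} in \cite{ekm}. The policy evaluates at most $n\ell$ such scores.

\begin{algorithm}[H]
\caption{Batch greedy policy $\pi^b_{[\ell]}$ \cite{ck}}\label{alg}
\begin{algorithmic}[1]
\Require batch size $b$, number of items $\ell\le n$
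\State $A\gets\emptyset$, $\psi\gets\emptyset$
\While{$|A|<\ell$}
\State $b'\gets\min\{b,\ell-|A|\}$
\For{$i=1$ to $b'$}
\State add to $A$ an item $e\notin A$ that maximizes $\E[\Delta(e|\Phi_A)\mid\psi\sub\Phi]$\label{line:score}
\EndFor
\State query the new items and set $\psi\gets\Phi_A$
\EndWhile
\end{algorithmic}
\end{algorithm}

In \emph{adaptive stochastic minimum cost coverage} with unit costs, $f$ has maximum value $Q$, attains it on every full realization, and takes no value in $(Q-\eta,Q)$. The goal is to reach $Q$ with the smallest expected number of items.

\subsection{Our Contributions}

The main theorem of \cite{ekm} achieves ratio $1-1/\e-\eps$ in $O_\eps(\log n\log k)$ rounds, where the hidden factor is at least of order $\eps^{-2}$. Their lower bound is $\Omega(\log n)$. We prove the following.

\begin{itemize}
\item For all $n$, $k$ and $r$, batch greedy with $r$ rounds has approximation ratio at least
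\[
1-\frac1\e-\frac{\lceil\log_2(2n/k)\rceil}{r}
\]
(Theorem~\ref{thm:main} and Corollary~\ref{cor:rounds}). Thus $O(\eps^{-1}\log(2n/k))$ rounds suffice. This removes the factor $\log k$, saves a factor $1/\eps$, and replaces $n$ by $n/k$.

\item Every policy with ratio $1-1/\e-\eps$ needs $\Omega(\eps^{-1}\log(n/k))$ rounds, provided that $n/k\ge(C/\eps)^8$ and $k\ge C\eps^{-2}\ln(n/k)$ for an absolute constant $C$ (Corollary~\ref{cor:hard}). In this range the upper bound is tight in $n$, $k$ and $\eps$ simultaneously.

\item With $r\le k$ rounds, batch greedy has ratio $\Omega((k/n)^{1/r})$ (Theorem~\ref{thm:few}). For fixed $r$ this is optimal whenever $k/\log(2k)\ge(n/k)^{1/r}$ (Theorem~\ref{thm:fewhard}).

\item For minimum cost coverage, a polylogarithmic approximation can require $\Omega\big(\log n\log Q/(\log\log n)^2\big)$ rounds (Theorem~\ref{thm:cover}). So the round bound of \cite{ekm} for that problem is nearly optimal.
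\end{itemize}

The analysis in \cite{ekm} spends $O_\eps(\log n)$ rounds on each of $O_\eps(\log k)$ scales of the largest marginal benefit. We do not divide the run into scales. We follow each item through the entire run and add up the expected decreases of its marginal benefit. This sum has the moments of an exponential variable, so even the worst $k$ of the $n$ items accumulate only about $\log(n/k)$ times the typical amount. We then show that the gain of $\lceil\log_2(2n/k)\rceil$ consecutive batches pays for all later losses.

\section{Related Work}

Golovin and Krause \cite{gk} introduced adaptive submodularity. Chen and Krause \cite{ck} introduced batch greedy and studied it for coverage, mainly against policies restricted to the same batch size. The closest work to ours is \cite{ekm}, whose policy ends a batch when a quantity called the information gap falls below a threshold. That paper also gives an instance on which batches of size $b$ lose a factor nearly linear in $b$. The instance has $k=\Theta(\log n)$, and Theorem~\ref{thm:main} shows that fixed batches lose little when $b$ is small compared with $k/\log(2n/k)$. Tang and Yuan \cite{ty} treat non-monotone objectives and knapsack constraints. Under a stronger submodularity assumption they bound the number of batches, again by $O(\log n\log k)$ in the cardinality case. We know of no earlier bound below $O_\eps(\log n\log k)$ for general adaptive submodular functions. For submodular functions of independent outcomes, one round is enough \cite{an}.

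For coverage, sequential greedy is a $4(1+\ln(Q/\eta))$ approximation when $f$ is pointwise monotone \cite{acn}. The policy of \cite{ekm} is an $O(\log(nQ/\eta))$ approximation that finishes in $O(\log n\log(nQ/\eta))$ rounds with high probability. Logarithmically many rounds suffice for independent outcomes \cite{aak,ggn}. Ghuge, Gupta and Nagarajan \cite{ggn} noted that no policy with fewer than squared-logarithmic rounds was known for general adaptive submodular coverage. Theorem~\ref{thm:cover} explains why.

A different model, due to Balkanski and Singer \cite{bs}, counts rounds of value queries to a deterministic submodular function. There, an item can be queried without being selected, and $O(\eps^{-2}\log n)$ rounds give ratio $1-1/\e-\eps$ \cite{brs,en,fmz}. Li, Liu and Vondr\'ak \cite{llv} showed that a polynomial dependence on $1/\eps$ is necessary in that model. These results do not apply to our setting, where an outcome is seen only after its item is selected.

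We borrow several tools. Lemma~\ref{lem:energy} is a form of the classical energy inequality of martingale theory (see \cite{garsia}). Our hard instances use bags of geometrically decreasing size as in \cite{ekm}, hidden layers as in \cite{bs}, a product of two residual functions as in \cite{llv}, pointer chasing, and Shamir's secret sharing \cite{shamir}.

\section{Batch Greedy Versus Optimum}\label{sec:key}

Fix a policy $\pi^*$ that selects at most $k$ items, and let $O$ be the random set it selects. Run $\pi^b_{[\ell]}$ on the same realization. It has $T=\lceil\ell/b\rceil$ batches, of sizes $b_1=\dots=b_{T-1}=b$ and $b_T\le b$. Let $\Psi_j$ be its observation after $j$ batches. The policy is deterministic, so $\Psi_j$ determines $\Psi_0,\dots,\Psi_{j-1}$. Write $\E_j$ for expectation conditioned on $\Psi_j$, and define
\[
w_j(e)=\Delta(e|\Psi_j),\qquad
g_j=\max_{e\in E}\E_{j-1}w_j(e),\qquad
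d_j(e)=w_{j-1}(e)-\E_{j-1}w_j(e).
\]
By \eqref{eq:as}, $w_0(e)\ge w_1(e)\ge\dots\ge0$ on every realization. Both $g_j$ and $d_j(e)$ are nonnegative and are determined by $\Psi_{j-1}$. We use the following averages:
\[
F_j=\E f(\Psi_j),\qquad R_j=\favg(\pi^*)-F_j,\qquad G_j=\E g_j,\qquad D_j=\E\sum_{e\in O}d_j(e).
\]
As we shall see, each item of batch $j$ gains at least $G_j$ in expectation, and $D_j$ bounds the loss caused by delaying the observations of that batch. Throughout Sections~\ref{sec:key} and~\ref{sec:max}, let
\[
p=\lceil\log_2(2n/k)\rceil .
\]
Our upper bound rests on the following inequality.

\begin{lemma}\label{lem:key}
For every $t$ with $p\le t\le T$,
\[
\sum_{j=t+1}^{T}D_j\le k\sum_{j=t-p+1}^{t}G_j .
\]
\end{lemma}

The right side has only $p$ terms, however long the sum on the left is. The set $O$ may be correlated with the run in an arbitrary way, so we work with the norms $\|v\|_s=(\sum_{e\in E}|v(e)|^s)^{1/s}$. We need two estimates. The first bounds the current marginal benefits by past gains.

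\begin{lemma}\label{lem:norm}
For integers $1\le s\le t\le T$,
\[
\E\|w_t\|_s\le\Big(n\prod_{j=t-s+1}^tG_j\Big)^{1/s}\le\frac{n^{1/s}}{s}\sum_{j=t-s+1}^tG_j .
\]
\end{lemma}

\begin{proof}
The second inequality is the AM--GM inequality. We prove the first by induction on $s$. For $s=1$ it follows from $\E_{t-1}w_t(e)\le g_t$. For $s\ge2$ we have $w_t(e)^s\le w_{t-1}(e)^{s-1}w_t(e)$, and hence
\[
\E_{t-1}\|w_t\|_s^s\le g_t\,\|w_{t-1}\|_{s-1}^{s-1}.
\]
The conditional Jensen inequality and then H\"older's inequality give
\[
\E\|w_t\|_s\le\E\Big[g_t^{1/s}\|w_{t-1}\|_{s-1}^{(s-1)/s}\Big]\le G_t^{1/s}\big(\E\|w_{t-1}\|_{s-1}\big)^{(s-1)/s}.
\]
Now apply the induction hypothesis with $s-1$ and $t-1$.
\end{proof}

The second estimate bounds future losses by the current marginal benefits. Let $a_t(e)=\sum_{j=t+1}^Td_j(e)$.

\begin{lemma}\label{lem:energy}
For every item $e$ and integers $s\ge1$ and $0\le t\le T$, we have $\E_t[a_t(e)^s]\le s!\,w_t(e)^s$.
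\end{lemma}

\begin{proof}
We omit $e$ and use induction on $s$. For $s=1$ the sum telescopes: $\E_ta_t=w_t-\E_tw_T\le w_t$. Let $s\ge2$. Since $a_T=0$ and $a_{j-1}-a_j=d_j\ge0$,
\[
a_t^s=\sum_{j=t+1}^T(a_{j-1}^s-a_j^s)\le s\sum_{j=t+1}^Td_j\,a_{j-1}^{s-1}.
\]
The variable $d_j$ is determined by $\Psi_{j-1}$. So for $j>t$ the induction hypothesis gives
\[
\E_{j-1}[d_ja_{j-1}^{s-1}]\le(s-1)!\,d_jw_{j-1}^{s-1}\le(s-1)!\,d_jw_t^{s-1}.
\]
Summing over $j$, we get $\E_t[a_t^s]\le s!\,w_t^{s-1}\E_ta_t\le s!\,w_t^s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We have
\begin{align*}
\sum_{j=t+1}^TD_j=\E\sum_{e\in O}a_t(e)
&\le k^{1-1/p}\,\E\|a_t\|_p&&\text{H\"older, }|O|\le k\\
&\le k^{1-1/p}\,\E\Big[\big(\E_t\|a_t\|_p^p\big)^{1/p}\Big]&&\text{Jensen}\\
&\le k^{1-1/p}(p!)^{1/p}\,\E\|w_t\|_p&&\text{Lemma~\ref{lem:energy}}\\
&\le k\Big(\frac{p!}{p^p}\cdot\frac nk\Big)^{1/p}\sum_{j=t-p+1}^tG_j&&\text{Lemma~\ref{lem:norm}.}
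\end{align*}
The sequence $s^s/s!$ starts at $1$, and its consecutive ratios are $(1+1/s)^s\ge2$. Therefore $p^p/p!\ge2^{p-1}\ge n/k$, which completes the proof.
\end{proof}

\section{Semi Adaptive Stochastic Submodular Maximization}\label{sec:max}

We now derive the guarantee for each batch size and then count rounds.

\subsection{Performance}

\begin{theorem}\label{thm:main}
Let $1\le b\le k\le n$ and $1\le\ell\le n$. For every policy $\pi^*$ that selects at most $k$ items,
\[
\favg(\pi^b_{[\ell]})\ge\Big(1-\e^{-\ell/k}-\frac{(b-1)\lceil\log_2(2n/k)\rceil}{k}\Big)\favg(\pi^*).
\]
\end{theorem}

For $b=1$ this is the sequential guarantee of \cite{gk}. We first record what a single batch achieves. Part (a) of the next lemma is the standard comparison argument of \cite{gk}.

\begin{lemma}\label{lem:basic}
The following hold, with $0\le j\le T$ in (a) and $1\le j\le T$ in (b) and (c).
\begin{enumerate}
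\item[(a)] $R_j\le\E\sum_{e\in O}w_j(e)$.
\item[(b)] $R_{j-1}\le kG_j+D_j$.
\item[(c)] $F_j-F_{j-1}\ge b_jG_j$, and $F_j-F_{j-1}\ge R_{j-1}/k+(b_j-1)G_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By averaging over its random bits, we may assume that $\pi^*$ is deterministic. For a deterministic policy, or a concatenation of two, a possible history with observation $\psi$ occurs exactly when $\psi\sub\Phi$. So the conditional expected gain of the next item $e$ is $\Delta(e|\psi)$. Let $\pi$ consist of the first $j$ batches of $\pi^b_{[\ell]}$. Since $\Delta\ge0$,
\[
\favg(\pi^*)\le\favg(\pi^*@\pi)=\favg(\pi@\pi^*).
\]
The second part of $\pi@\pi^*$ selects each $e\in O$ at an observation that extends $\Psi_j$. By \eqref{eq:as}, its total expected gain is at most $\E\sum_{e\in O}w_j(e)$.

(b) Use (a) and $w_{j-1}(e)\le g_j+d_j(e)$.

(c) Condition on $\Psi_{j-1}$. The expected gain of batch $j$ is the sum of the scores of its items at the moments they are added. By \eqref{eq:as}, all scores are nonincreasing while the batch is built, and items already in $A$ have score zero. The largest score is $\max_ew_{j-1}(e)$ at the start of the batch and $g_j$ at its end. So the first item has score $\max_ew_{j-1}(e)$, and every item has score at least $g_j$. Take expectations and note that $\E\max_ew_{j-1}(e)\ge R_{j-1}/k$ by (a).
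\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho=p(b-1)/k$. We may assume $\rho<\ell/k$, since otherwise the claimed factor is not positive. We set aside part of the gain of the first $p$ batches as a reserve against later losses. Let $H_T=0$, and for $0\le t<T$ let
\[
H_t=\begin{cases}
(b-1)\sum_{j=1}^tG_j&\text{if }t<p,\\[2pt]
\frac{b-1}{k}\sum_{j=t+1}^TD_j&\text{if }t\ge p.
\end{cases}
\]
Then $H_0=0$, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:H}
0\le H_t\le(b-1)\sum_{j=\max\{1,t-p+1\}}^{t}G_j\qquad(0\le t<T).
\end{equation}
Let $c_t=1$ for $t\le p$ and $c_t=b_t$ for $t>p$. We claim that
\begin{equation}\label{eq:rec}
R_t+H_t\le(1-c_t/k)R_{t-1}+H_{t-1}\qquad(1\le t\le T).
\end{equation}
Suppose first that $t\le p$. Then $H_t\le H_{t-1}+(b_t-1)G_t$. This is clear if $t=T$, and otherwise it follows from \eqref{eq:H} and $b_t=b$. Lemma~\ref{lem:basic}(c) now gives \eqref{eq:rec}. If $t>p$, parts (b) and (c) of the same lemma give
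\[
R_{t-1}-R_t\ge\frac{b_t}{k}R_{t-1}-\frac{b-1}{k}D_t=\frac{b_t}{k}R_{t-1}-(H_{t-1}-H_t),
\]
which is again \eqref{eq:rec}.

By \eqref{eq:rec}, $R_t+H_t\le(1-c_t/k)(R_{t-1}+H_{t-1})+(b/k)H_{t-1}$. Each factor $1-c_t/k$ lies in $[0,1]$. Moreover $\sum_tc_t\ge\ell-p(b-1)$ and $R_0\le\favg(\pi^*)$. Iterating, we obtain
\[
R_T\le\e^{\rho-\ell/k}\favg(\pi^*)+\frac bk\sum_{t=0}^{T-1}H_t .
\]
Each $G_j$ occurs in \eqref{eq:H} for at most $p$ values of $t$. Hence the last term is at most $\rho\sum_{j<T}bG_j$, which is at most $\rho F_T$ by Lemma~\ref{lem:basic}(c). Substituting $R_T=\favg(\pi^*)-F_T$ gives
\[
F_T\ge\frac{1-\e^{\rho-\ell/k}}{1+\rho}\favg(\pi^*)
\ge(1-\rho)\big(1-\e^{\rho-\ell/k}\big)\favg(\pi^*)
\ge\big(1-\rho-\e^{-\ell/k}\big)\favg(\pi^*),
\]
where the last step uses $(1-\rho)\e^\rho\le1$.
\end{proof}

\subsection{Query Complexity}

\begin{corollary}\label{cor:rounds}
For every $r\ge1$, the policy $\pi^{\lceil k/r\rceil}_{[k]}$ uses at most $r$ rounds and has approximation ratio at least $1-1/\e-p/r$. In particular, $\lceil p/\eps\rceil$ rounds suffice for ratio $1-1/\e-\eps$.
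\end{corollary}

\begin{proof}
For $b=\lceil k/r\rceil$ we have $\lceil k/b\rceil\le r$ and $(b-1)/k<1/r$. Apply Theorem~\ref{thm:main}.
\end{proof}

The theorem of \cite{ekm} allows $\ell\ne k$, and this case improves as well. For $0<\eps<1$, take $b=\lceil\eps k/p\rceil$ and stop after $\min\{\ell,\lceil k\ln(1/\eps)\rceil\}$ items. Theorem~\ref{thm:main} gives the factor $1-\e^{-\ell/k}-2\eps$ in $O_\eps(\log(2n/k))$ rounds, in place of $O_\eps(\log n\log\ell)$.

Corollary~\ref{cor:rounds} says nothing when $r\le p$. In that range Lemma~\ref{lem:norm} can be used directly.

\begin{theorem}\label{thm:few}
Let $1\le r\le k$ and $b=\lfloor k/r\rfloor$. The $r$-round policy $\pi^b_{[rb]}$ has approximation ratio at least $1/(1+2(n/k)^{1/r})$. If $r$ divides $k$, the ratio is at least $1/(1+(n/k)^{1/r})$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}(a), H\"older's inequality, Lemma~\ref{lem:norm} and Lemma~\ref{lem:basic}(c),
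\[
\favg(\pi^*)-F_r\le k^{1-1/r}\,\E\|w_r\|_r\le\frac kr\Big(\frac nk\Big)^{1/r}\sum_{j=1}^rG_j\le\frac{k}{rb}\Big(\frac nk\Big)^{1/r}F_r .
\]
The factor $k/(rb)$ is at most $2$, and it equals $1$ if $r$ divides $k$.
\end{proof}

\section{Hardness}

The bounds of this section apply to randomized policies with unlimited computation and adaptively chosen batch sizes. By fixing the random bits, it is enough to prove them for deterministic policies.

\begin{theorem}\label{thm:hard}
Let $1\le r\le k\le n$ and $N=n/k$, and suppose that $0<\ln N\le k$. Put $z=(\ln N)/(8r)$. There is an adaptive monotone and adaptive submodular instance with $n$ items on which every $r$-round policy has approximation ratio at most
\[
1-(1+z)^{-1/z}+O(\xi),\qquad\text{where }\xi=\frac rk+\frac rN+N^{-1/8}.
\]
The implied constant is absolute.
\end{theorem}

We use two tools. The first is secret sharing \cite{shamir}. Encode a secret as an element $\sigma$ of a large finite field, and identify the items with distinct nonzero field elements. Let $P$ be a uniformly random polynomial of degree less than $h$ with $P(0)=\sigma$. We call $P(e)$ the \emph{share} of $e$ with threshold $h$. By interpolation, any $h$ shares determine $\sigma$. Given $\sigma$, any $h-1$ shares are independent and uniform, even if they are chosen adaptively.

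The second tool is a sufficient condition for \eqref{eq:as}.

\begin{lemma}\label{lem:observed}
Let $f_\phi$ be a nonnegative monotone submodular set function for each realization $\phi$. Suppose that $\phi_S$ always determines $f_\phi(S)$ and all the values $f_\phi(S\cup\{e\})$. Then $f(\phi_S):=f_\phi(S)$ satisfies \eqref{eq:as}.
\end{lemma}

\begin{proof}
Given $\psi\sub\psi'$, choose a realization $\phi$ that extends $\psi'$. By hypothesis, $\Delta(e|\psi)$ and $\Delta(e|\psi')$ equal the marginal gains of $e$ under $f_\phi$ at $\dom(\psi)$ and $\dom(\psi')$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may assume that $\xi$ is below a small absolute constant. The instance has ordinary items, which are grouped into hidden bags, and rare gold items. A sequential policy locates the gold items by following $r$ pointers. An $r$-round policy cannot do this in time. It also wastes part of each batch by selecting several items from one bag.

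\paragraph{The instance.}
Let $\alpha=(\ln N)/(4k)\le1/4$, $\beta=1-1/k$ and $h=\lceil kN^{-1/8}\rceil$. Split $E$ into known sets $V,Z_1,\dots,Z_r$, with $|Z_1|=1$ and $|Z_i|=\lfloor n/(2r)\rfloor$ for $i\ge2$. Then $|V|\ge n/2$. Choose \emph{keys} $\zeta_i\in Z_i$ uniformly and independently. Give each $e\in V$ an independent \emph{level} $\lambda(e)\in\{1,\dots,2k+1\}$ with
\[
\Pr[\lambda(e)>i]=(1-\alpha)^i\qquad(0\le i\le2k).
\]
For $i\le2k$, the items of level $i$ form \emph{bag} $i$. The items of level $2k+1$ are \emph{gold}. Let $x(S)$ be the number of bags that meet $S$, and let $y(S)$ be the number of gold items in $S$. Define
\[
f_\lambda(S)=1-\beta^{x(S)}u(y(S)),\qquad
u(y)=\begin{cases}\beta^y&\text{if }y\le h,\\ \beta^h\max\{0,1-(y-h)/k\}&\text{if }y\ge h.\end{cases}
\]
The outcomes are as follows.
\begin{itemize}
\item An item in a bag shows its level and all the members of its bag.
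\item A gold item shows that it is gold, together with its share of the entire vector $\lambda$, with threshold $h$.
\item The key $\zeta_i$ shows the name of $\zeta_{i+1}$ if $i<r$, and $\zeta_r$ shows $\lambda$. All other items of $Z_1,\dots,Z_r$ show a blank.
\end{itemize}

\paragraph{Adaptive submodularity.}
An item in a bag that $S$ does not meet has gain $\beta^xu(y)/k$. A new gold item has gain $\beta^x(u(y)-u(y+1))$. All other gains are zero. The difference $u(y)-u(y+1)$ equals $\beta^{\min\{y,h\}}/k$ for $y<h+k$ and is zero afterwards. So all gains are nonnegative and nonincreasing in $S$.

The outcomes of $S$ determine $x(S)$ and $y(S)$. If $y(S)\ge h$, they determine $\lambda$. If $y(S)<h$, every item of $V\setminus S$ outside the revealed bags has the same gain $\beta^{x+y}/k$, whether or not it is gold. In both cases all gains are determined, and Lemma~\ref{lem:observed} applies.

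\paragraph{A sequential policy.}
Select $\zeta_1,\dots,\zeta_r$ and then up to $k-r$ gold items. Since $1-\alpha\ge\e^{-3\alpha/2}$, the number of gold items is binomial with mean $\mu\ge(n/2)N^{-3/4}\ge2k$. By Chebyshev's inequality, it is less than $k$ with probability at most $4/\mu\le2/k$. Also $u(k-r)\le(r+h)/k$. So the optimum is at least $1-O(\xi)$.

\paragraph{An idealized run.}
Fix a deterministic $r$-round policy, and let it stop if it receives impossible feedback. In its \emph{idealized run}, each share is replaced by a fresh uniform field element, and $\zeta_i$ shows a blank if it is selected before round $i$. Let $S$ be the set selected in this run. Call the run \emph{bad} if $y(S)\ge h$ or if some $\zeta_i$ is selected before round $i$. Given $\lambda$ and the keys, the first $h-1$ true shares are independent and uniform. We can therefore couple the true and idealized runs so that they agree unless the idealized run is bad. From now on we analyze the idealized run.

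The batches before round $i$ are independent of $\zeta_i$. So the probability that some key is selected early is at most
\begin{equation}\label{eq:early}
\sum_{i=2}^r\frac{\E|S\cap Z_i|}{|Z_i|}\le\frac{k}{\lfloor n/(2r)\rfloor}=O(r/N).
\end{equation}

Condition on the keys, the fresh field elements and the history before some round. Let $I$ be the set of bags found so far, so that $|I|\le k$. Call an item of $V$ \emph{open} if it is unselected and lies in no bag of $I$. The history fixes the levels of the items that are not open. About each open item it says only that its level is not in $I$. Hence the open items have independent levels with the distribution $q_i=\Pr[\lambda(e)=i\mid\lambda(e)\notin I]$.

The bag probabilities decrease with $i$, so $\Pr[\lambda(e)\notin I]\ge(1-\alpha)^k$. Thus $q_{2k+1}\le(1-\alpha)^k\le N^{-1/4}$, and $\E y(S)\le kN^{-1/4}$. By Markov's inequality and \eqref{eq:early}, the run is bad with probability $O(\xi)$.

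\paragraph{Counting bags.}
Keep the same conditioning and let $t_i=\sum_{i'\ge i}q_{i'}$. For a bag $i\notin I$ we have $\Pr[\lambda(e)=i]=\alpha\Pr[\lambda(e)\ge i]$, and so $q_i\ge\alpha t_i$. List the open items of the next batch in a fixed order. The probability that item number $s+1$ lies in a bag containing none of the first $s$ items is
\[
\sum_{i\le2k}q_i(1-q_i)^s\le\sum_{i\le2k}q_i\,\e^{-\alpha st_i}\le\int_0^1\e^{-\alpha sv}\,dv\le\frac1{1+\alpha s/2}.
\]
The second inequality holds because the intervals $(t_i-q_i,t_i]$ are disjoint subsets of $[0,1]$. The third is a rearrangement of $\tanh(\alpha s/2)\le\alpha s/2$. Summing over $s$, a batch of $b$ items finds at most $1+\frac2\alpha\ln(1+\alpha b/2)$ new bags in conditional expectation. This bound is concave and increasing in $b$, and the $r$ batch sizes always sum to at most $k$. Therefore
\[
\E x(S)\le r+\frac{2r}\alpha\ln\Big(1+\frac{\alpha k}{2r}\Big)=r+k\kappa,\qquad\text{where }\kappa=\frac{\ln(1+z)}z\le1 .
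\]
If the run is not bad, its utility is $1-\beta^{x(S)+y(S)}\le1-\beta^{x(S)}+h/k$. By Jensen's inequality and $\beta^{k-1}\ge1/\e$, the value of the true run is at most
\[
1-\beta^{r+k\kappa}+O(\xi)\le1-\e^{-\kappa}+O(\xi).
\]
Dividing by the optimum proves the theorem.
\end{proof}

\begin{corollary}\label{cor:hard}
There are constants $c,C>0$ such that the following holds. If $0<\eps\le1/2$, $n/k\ge(C/\eps)^8$ and $k\ge C\eps^{-2}\ln(n/k)$, then on some instance every policy with ratio at least $1-1/\e-\eps$ uses more than $c\,\eps^{-1}\ln(n/k)$ rounds.
\end{corollary}

\begin{proof}
The function $\gamma(z)=1-(1+z)^{-1/z}$ decreases strictly from $1-1/\e$ to $0$, with slope $-1/(2\e)$ at $z=0$. Since $1-1/\e>0.6$, there is a constant $c_1$ such that $\gamma(c_1\eps)\le1-1/\e-1.2\eps$ for all $0<\eps\le1/2$. Let $c=1/(8c_1)$ and $r=\lfloor c\,\eps^{-1}\ln N\rfloor$. We may assume $r\ge1$. Then $z\ge c_1\eps$ in Theorem~\ref{thm:hard}. The hypotheses give $r/k\le c\eps/C$, $N^{-1/8}\le\eps/C$ and $r/N\le c\,\eps^{-1}N^{-1/2}\le c\eps/C^4$. For large $C$, the error term is less than $0.2\eps$.
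\end{proof}

For example, if $k=\lfloor\sqrt n\rfloor$ and $n^{-1/17}\le\eps\le1/2$, the optimal number of rounds is $\Theta(\eps^{-1}\log n)$.

We give two further lower bounds, both proved in Appendix~\ref{app}. The first complements Theorem~\ref{thm:few}.

\begin{theorem}\label{thm:fewhard}
For all $1\le r\le k\le n$ there is an adaptive monotone and adaptive submodular instance on which every $r$-round policy has approximation ratio $O\big(r(k/n)^{1/r}+r\log(2k)/k\big)$.
\end{theorem}

The second shows that Corollary~\ref{cor:rounds} has no analogue for coverage.

\begin{theorem}\label{thm:cover}
Let $m\ge1$, $d\ge2$, $K\ge md$ and $n\ge K^{3d+1}$ be integers. There is an adaptive monotone and adaptive submodular coverage instance with $n$ items, unit costs, $\eta=1$ and $Q=(Kd)^m$, with the following properties. A sequential policy always reaches $Q$ and has expected cost at most $md+1$. For every policy, the probability of reaching $Q$ with fewer than $K$ items and in fewer than $md/2$ rounds is at most $1/K$.
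\end{theorem}

Take $m=d$, $K=d^c$ and $n=K^{3d+1}$ for a constant integer $c\ge3$. Then $\log n$ and $\log Q$ are both $\Theta(d\log d)$. A policy that reaches $Q$ in fewer than $d^2/2$ rounds with probability at least $1/2$ costs $\Omega(d^{c-2})$ times the optimum. For a suitable $c$, this exceeds any given power of $\log(nQ)$. So a polylogarithmic approximation needs $\Omega(\log n\log Q/(\log\log n)^2)$ rounds on these instances, while the policy of \cite{ekm} uses $O(\log n\log Q)$.

\section{Conclusion}

Batch greedy achieves $1-1/\e-\eps$ for adaptive submodular maximization in $O(\eps^{-1}\log(2n/k))$ rounds. In the range of Corollary~\ref{cor:hard}, no policy can save more than a constant factor, even if it adapts its batch sizes. For minimum cost coverage, two logarithmic factors are needed, up to $\log\log$ terms. Our hard instances have exponentially many outcomes per item. It would be interesting to know whether fewer rounds suffice when the number of outcomes is constant.

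\appendix
\section{Omitted proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:fewhard}}

Let $q=(k/n)^{1/r}$ and $h=\lceil6qk+\log_2k\rceil$. Give the items independent levels in $\{1,\dots,r+1\}$ with $\Pr[\lambda(e)>i]=q^i$ for $0\le i\le r$. Let $E_i$ be the set of items of level $i$, and define
\[
f_\lambda(S)=\sum_{i=1}^r\min\{h,|S\cap E_i|\}+|S\cap E_{r+1}|.
\]
Every item shows its level. An item of level $i\le r$ also shows its share of the set $E_i$, with threshold $h$ and an independently drawn polynomial $P_i$. A new item has gain $1$ unless it lies in some $E_i$ with $i\le r$ and $|S\cap E_i|\ge h$, in which case its gain is $0$. The outcomes of $S$ determine every such $E_i$. So Lemma~\ref{lem:observed} applies.

A sequential policy can select items of gain $1$ for as long as they exist. It obtains at least $\min\{k,X\}$, where $X=|E_{r+1}|$ is binomial with mean $k$. So the optimum is at least $k-\frac12\E|X-k|\ge k-\frac12\sqrt k\ge k/2$.

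Now consider an $r$-round policy, and reveal $E_j$ and $P_j$ to it after round $j$. Call an item selected in round $j$ \emph{early} if its level exceeds $j$. Suppose that fewer than $h$ early items were selected before round $j$. All the shares of $P_j,\dots,P_r$ seen so far come from early items, so their likelihood is the same for all level vectors consistent with the revealed levels. The unselected items outside $E_1\cup\dots\cup E_{j-1}$ therefore have independent levels, conditioned only on being at least $j$. Each of them, if selected in round $j$, is early with probability $q$. No other item can be early in this round.

It follows that the probability of selecting $h$ or more early items is at most
\[
\Pr[\mathrm{Bin}(k,q)\ge h]\le(\e qk/h)^h\le2^{-h}\le1/k.
\]
Every selected item of $E_{r+1}$ is early, so outside this event the utility is at most $(r+1)h$. The utility never exceeds $k$. Hence the value of the policy is at most $(r+1)h+1$, and the theorem follows. \qed

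\subsection{Proof of Theorem~\ref{thm:cover}}

\paragraph{The instance.}
Let $q=K^{-3}$. For each \emph{stage} $i\in\{1,\dots,m\}$ and each item $e$, draw an independent level $\lambda_i(e)\in\{1,\dots,d\}$ with $\Pr[\lambda_i(e)>j]=q^j$ for $0\le j<d$. Let $u_i(S)$ be the number of levels that $\lambda_i$ does not take on $S$. The \emph{current stage} of $S$ is the least $i$ with $u_i(S)>0$. For this $i$, put $U(S)=(Kd)^{m-i}u_i(S)$. If there is no such $i$, put $U(S)=0$. The utility is
\[
Q-\max\{0,K-|S|\}\cdot U(S).
\]
It is integer valued, nondecreasing in $S$, and zero on the empty set. It equals $Q$ exactly when $|S|\ge K$ or $U(S)=0$.

The outcomes are encrypted with one-time pads. For $i=m,\dots,1$, define a message $M_i(e)$ and a pad $\theta_i(e)$, both bit strings of the same fixed length. The message contains $\lambda_i(e)$ and the \emph{class} $\{e':\lambda_i(e')=\lambda_i(e)\}$. If $i<m$ and $\lambda_i(e)=d$, it also contains the pads $\theta_{i+1}(e')$ of all items $e'$. The pads of stage $1$ are zero, and all other pads are independent and uniform. The outcome of $e$ is $(M_i(e)\oplus\theta_i(e))_{i\le m}$.

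Let $a(S)$ be the first stage in which $S$ has no item of level $d$, or $m+1$ if there is none. The outcomes of $S$ can be decrypted in all stages up to $a(S)$, and these include the current stage. So the outcomes determine $U(S)$, and they determine which items have a level that is missing from $S$ in the current stage. In particular, the utility is a function of the partial realization.

\paragraph{Adaptive submodularity.}
Let $\psi\sub\psi'$ have domains $S\subsetneq S'$, and let $e\notin S'$. Let $\delta$ be the gain of $e$ at $S$ under any realization that extends $\psi$. Let $\delta'$ be its gain at $S'$ under any realization that extends $\psi'$. Both are nonnegative, and it suffices to show $\delta\ge\delta'$.

Put $s=K-|S|$ and $s'=K-|S'|\le s-1$. If $s'\le0$ or $U(S')=0$, then $\delta'=0$. Otherwise
\[
\delta=sU(S)-(s-1)U(S\cup\{e\})\ge U(S),
\]
and $\delta'$ is given by the same formula with $s'$ and $S'$. Let $i$ be the current stage of $S$, and let $W=(Kd)^{m-i}$. Every set that is past stage $i$ has $U\le W/K$. There are three cases.
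\begin{itemize}
\item The set $S'$ is past stage $i$. Then $\delta'\le KU(S')\le W\le U(S)\le\delta$.
\item The set $S'$ is in stage $i$ and contains an item of level $\lambda_i(e)$. Then $\delta'=U(S')\le U(S)\le\delta$.
\item The set $S'$ is in stage $i$, and the level $\lambda_i(e)$ is missing from $S'$. Then this level is missing from $S$, and this holds under every realization that extends $\psi$. Write $u=u_i(S)$ and $u'=u_i(S')\le u$. We have $U(S\cup\{e\})\le(u-1)W+W/K$ and $U(S'\cup\{e\})\ge(u'-1)W$. Therefore
\[
\delta\ge(s+u-2)W\ge(s'+u'-1)W\ge\delta'.
\]
\end{itemize}

\paragraph{A sequential policy.}
Select an item whose level is missing in the current stage, or an arbitrary item if there is none, until the utility is $Q$. If every level occurs in every stage, this takes at most $md$ items. It never takes more than $K$. Each level has probability at least $q^d$, so some level fails to occur with probability at most $md\,\e^{-nq^d}\le K\e^{-K}$. The expected cost is at most $md+K^2\e^{-K}\le md+1$.

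\paragraph{Policies with few rounds.}
Stop the policy before any batch that would bring its total to $K$ or more items. For the current set $S$, let $a=a(S)$. If $a\le m$, let $j$ be the largest level of $S$ in stage $a$, with $j=0$ for $S=\emptyset$, and define the \emph{progress} as $(a-1)d+j$. If $a=m+1$, the progress is $md$. Progress starts at $0$, and reaching $Q$ with fewer than $K$ items requires progress $md$.

Consider a history with $a\le m$. The observation is equivalent to three pieces of data: the levels and classes of the items of $S$ in stages $1,\dots,a$; the pads of these stages; and the encrypted messages of $S$ in the later stages. For any levels consistent with the first piece, the last two pieces are jointly uniform (apart from the zero pads of stage $1$). Indeed, if we expose the encrypted messages in the order $m,m-1,\dots,a+1$, each is masked by a fresh pad, and none of them depends on $\theta_2,\dots,\theta_a$. So the posterior distribution of the levels is the prior conditioned on the first piece alone.

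Under this posterior, an item outside the revealed classes of stage $a$ has $\lambda_a(e)>j+1$ with probability at most $q^{j+1}/q^j=q$. If $a<m$, each item has $\lambda_{a+1}(e)>1$ with probability $q$. Hence, with probability at least $1-2Kq$, all the items selected by the end of the next round have level at most $j+1$ in stage $a$ and, if $a<m$, level $1$ in stage $a+1$. Since $d\ge2$, the progress then grows by at most $2$.

By a union bound, the probability of reaching progress $md$ in fewer than $md/2\le K/2$ rounds is at most $K^2q=1/K$. \qed

\end{document}
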